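\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{On the level of the parametric bootstrap test\\ for general estimators and non-regular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the estimator limits the type I error of a parametric bootstrap test. The model need not be regular, the estimator need not have a linear expansion, and the test statistic is only required to have limit laws. The key result is that, at almost every parameter, the $p$-value is simultaneously valid on a half-space of local estimation errors. This yields the exact worst-case asymptotic level in terms of the posterior rank of the estimator. At nominal level $\alpha$, an asymptotically normal estimator of efficiency $e$ has an explicit worst-case level of size $\alpha^{e+o(1)}$, while a deepest point of the posterior guarantees $(d+1)\alpha$ in a model with $d$ parameters. Bootstrapping from two suitably chosen points brings the bound arbitrarily close to $\alpha$. The results are applied to beta distributions with known and with unknown support.
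\end{abstract}

\section{Introduction}
The parametric bootstrap is the standard way to calibrate a test of fit whose null distribution depends on unknown shape parameters, see \cite{GR,H,SGP}. Suppose that under the hypothesis the data $X$ have law $\PP_{n,\theta}$ for some $\theta$ in an open set $\Theta\subset\R^d$. For a statistic $T_n$ and an estimator $\hth_n$, put
\[
p_n(\theta)=\PP_{n,\theta}(T_n\ge t)\big|_{t=T_n(X)},\qquad \hp_n=p_n(\hth_n),\qquad \beta_n(\theta)=\PP_{n,\theta}(\hp_n\le\alpha).
\]
The bootstrap test rejects if $\hp_n\le\alpha$, so $\beta_n$ is its true level.

Validity is usually proved for one statistic and one estimator at a time. Ebner and Liebenberg \cite{EL} do so for an $L^2$-type test of the beta family with maximum likelihood estimation. They also run the algorithm with competing statistics and with moment estimators. They leave open the case of unknown support, where linear expansions of the estimators are the obstacle. This suggests the question studied here: what does a given estimator guarantee about the level, whichever statistic is used, and which estimator should be used in a non-regular model?

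The closest earlier result known to us is due to Robins, van der Vaart and Ventura \cite{RVV}. For asymptotically normal statistics in regular models, they show that the plug-in $p$-value based on maximum likelihood is conservative or exact at the usual levels. Barber and Janson \cite{BJ} give an example in which the bootstrap inflates the level, and replace it by conditional sampling given an efficient estimator. Maximising $p_n$ over a whole confidence set is another remedy, see \cite{BB,D}. Bounds of the form $2\alpha$ are known for posterior predictive $p$-values \cite{M} and related Monte Carlo tests \cite{BR}, and a bound $\sqrt{2\alpha}$ is known for trajectories of reversible chains \cite{CFP}. These bounds rest on a symmetry between the data and their copies which the bootstrap lacks in general.

Our main result, Theorem \ref{thm:main}, gives the exact worst-case level for a general estimator. To describe a special case, let $\Phi$ be the standard normal distribution function. For $0<e\le1$ and $0<\alpha\le1/2$, define $\Psi_e(\alpha)$ by
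\begin{equation}\label{eq:Psi}
\int_0^{\Psi_e(\alpha)}\Phi\big(\sigma\Phi^{-1}(v)\big)\,{\rm d}v=\alpha,\qquad \sigma^2=\frac{1-e}{e},
\end{equation}
and put $\Psi_e(\alpha)=1$ for $\alpha>1/2$. The worst-case level of an asymptotically normal estimator with efficiency $e$ turns out to be $\Psi_e(\alpha)$. For $\alpha\le1/2$, direct integration and the normal tail estimate give
\[
\Psi_1(\alpha)=2\alpha,\qquad \Psi_{1/2}(\alpha)=\sqrt{2\alpha},\qquad \lim_{e\to0}\Psi_e(\alpha)=\tfrac12+\alpha,\qquad \lim_{\alpha\to0}\frac{\log\Psi_e(\alpha)}{\log\alpha}=e.
\]
Thus Fisher's efficiency is the exponent that converts a nominal level into a guaranteed one.

Section \ref{sec:null} contains the half-space theorem and a valid modification of the bootstrap. The worst-case level is derived in Section \ref{sec:level}. In Section \ref{sec:arb} we drop every assumption on the statistic when the estimator is asymptotically normal. Section \ref{sec:beta} treats the beta families, and Section \ref{sec:out} discusses limitations and an open problem.

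\section{Asymptotics under the null hypothesis}\label{sec:null}
We assume that $\PP_{n,\theta}$ is a Markov kernel from $\Theta$ to a standard Borel space. The data may include auxiliary random numbers. We write $\|\cdot\|$ for the total variation distance, defined as a supremum over events, and set $p_n=1$ outside $\Theta$. The letters $N,N',N_0$ denote independent standard normal variables, and `almost every' refers to Lebesgue measure.

The local scale of the model is given by invertible matrices $\delta_n(\theta)$, where $\delta_n$ is measurable and takes countably many values. Put $\theta_{n,h}=\theta+\delta_n(\theta)h$. Throughout, we assume the following for almost every $\theta$ and each $K>0$.
\begin{itemize}
\item[(A1)] $\delta_n(\theta)\to0$, and for large $n$ we have $\delta_n(\theta_{n,h})=\delta_n(\theta)$ whenever $|h|\le K$.
\item[(A2)] $\displaystyle\lim_{r\to0}\limsup_{n\to\infty}\ \sup\big\{\|\PP_{n,\theta_{n,h}}-\PP_{n,\theta_{n,h'}}\|:|h|,|h'|\le K,\ |h-h'|\le r\big\}=0$.
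\end{itemize}
Both hold with $\delta_n=n^{-1/2}$ for i.i.d.\ models that are differentiable in quadratic mean. Neither contiguity nor local asymptotic normality is required.

We call $(T_n)$ \emph{stable} if, for almost every $\theta$ and every $h$, the $p$-value $p_n(\theta_{n,h})$ converges in distribution under $\PP_{n,\theta}$. It suffices that, for some strictly increasing maps $\psi_{n,\theta}$, the variable $\psi_{n,\theta}(T_n)$ has a continuous limit law under $\PP_{n,\theta_{n,h}}$ for each $h$. These laws need not be known, and they may depend on $h$ in any way.

\begin{theorem}\label{thm:half}
Let $(T_n)$ be stable and $0<\alpha<\gamma<1$. For almost every $\theta$ and each $K>0$ there is $u\in\Q^d\setminus\{0\}$ such that, in outer probability,
\[
\limsup_{n\to\infty}\PP_{n,\theta}\big(p_n(\theta_{n,h})\le\alpha\ \mbox{ for some $h$ with }|h|\le K,\ u^\top h\ge0\big)\le\gamma.
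\]
\end{theorem}
\begin{proof}
We start with a version of the shift argument of Le Cam and Bahadur, see \cite{B} and Section 8.6 of \cite{V}. Let $B_n\subset B\subset\Theta$ be bounded Borel sets with $|B\setminus B_n|\to0$, where $|\cdot|$ is Lebesgue measure. Then, for fixed $h$,
\begin{equation}\label{eq:shift}
\big|\{\theta\in B:\theta_{n,h}\notin B_n\}\big|\to0.
\end{equation}
Indeed, take an open $O\supset B$ with $|O\setminus B|<\varepsilon$. By (A1), all $\theta\in B$ outside a set of measure $o(1)$ satisfy $\theta_{n,h}\in O$ and $\delta_n(\theta_{n,h})=\delta_n(\theta)$. On these points, $\theta\mapsto\theta_{n,h}$ is an injective piecewise translation. The preimage of $O\setminus B_n$ therefore has measure at most $\varepsilon+o(1)$.

Every event $\{p_n(\theta)\le x\}$ is an upper level set of $T_n$. Hence, for fixed $n$, all these events are totally ordered by inclusion. Write $A_n(\theta)=\{p_n(\theta)\le\gamma\}$, so that $\PP_{n,\theta}(A_n(\theta))\le\gamma$. Let $F_\theta(h,\cdot)$ be the limiting distribution function of $p_n(\theta_{n,h})$ under $\PP_{n,\theta}$, and put
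\[
\mathcal D_\theta=\{h\in\Q^d:F_\theta(h,\gamma-)>\gamma\}.
\]
We claim that, for almost every $\theta$, no nonempty finite sum of elements of $\mathcal D_\theta$ is zero, repetitions being allowed. Otherwise there are fixed $h_1,\ldots,h_k$ with sum zero that belong to $\mathcal D_\theta$ for all $\theta$ in a bounded set $B$ of positive measure. By the portmanteau theorem, the sets
\[
B_n=\{\theta\in B:\PP_{n,\theta}(A_n(\theta_{n,h_i}))>\gamma\mbox{ for }i=1,\ldots,k\}
\]
satisfy $|B\setminus B_n|\to0$. For $\theta\in B_n$, the total ordering forces $A_n(\theta)\subsetneq A_n(\theta_{n,h_i})$. Put $s_i=h_1+\cdots+h_i$. By (\ref{eq:shift}) and (A1), for large $n$ there is a $\theta$ such that $\theta_{n,s_i}\in B_n$ and $\delta_n(\theta_{n,s_i})=\delta_n(\theta)$ for $i=0,\ldots,k$. This gives the contradiction
\[
A_n(\theta)\subsetneq A_n(\theta_{n,s_1})\subsetneq\cdots\subsetneq A_n(\theta_{n,s_k})=A_n(\theta).
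\]

If zero is a convex combination of rational vectors, the weights can be chosen rational. Thus, for almost every $\theta$, zero is not in the convex hull of $\mathcal D_\theta$, and some unit vector $u_0$ satisfies $u_0^\top h\le0$ on $\mathcal D_\theta$.

Let $\eta=(\gamma-\alpha)/2$. Choose $r\le1$ so that the supremum in (A2), with $K+1$ in place of $K$, is eventually below $\eta$. For rational $u$ close to $u_0$, there is a finite set $\mathcal H\subset\{h\in\Q^d:u_0^\top h>0\}$ such that each point of $\{|h|\le K,\ u^\top h\ge0\}$ is within distance $r$ of $\mathcal H$. Since $|p_n(\theta')-p_n(\theta'')|\le\|\PP_{n,\theta'}-\PP_{n,\theta''}\|$, the event in the theorem is eventually contained in
\[
\bigcup_{h\in\mathcal H}\{p_n(\theta_{n,h})\le\alpha+\eta\}.
\]
This union equals its largest member. As $\mathcal H\cap\mathcal D_\theta=\emptyset$, the upper limit of its probability is at most $\max_{h\in\mathcal H}F_\theta(h,\gamma-)\le\gamma$.
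\end{proof}

Letting $K\to\infty$ and $\gamma\downarrow\alpha$ gives a way to obtain valid tests.

\begin{corollary}\label{cor:fix}
Let $(T_n)$ be stable. Let $\hth_{n,1},\ldots,\hth_{n,k}$ be estimators such that $W_{n,j}=\delta_n(\theta)^{-1}(\hth_{n,j}-\theta)$ is tight under $\PP_{n,\theta}$ for almost every $\theta$. Then, for almost every $\theta$,
\[
\limsup_{n\to\infty}\PP_{n,\theta}\Big(\max_{j}p_n(\hth_{n,j})\le\alpha\Big)\le\alpha+\sup_{u\ne0}\limsup_{n\to\infty}\PP_{n,\theta}\Big(\max_ju^\top W_{n,j}<0\Big).
\]
\end{corollary}

The last event cannot occur if $\theta$ lies in the convex hull of the $\hth_{n,j}$. So the maximisation over a confidence set in \cite{BB} may be restricted to the $d+1$ vertices of a confidence simplex of diameter $O_\PP(1)$ on the local scale.

With randomisation, two points suffice in every dimension. Put $W_n=\delta_n(\theta)^{-1}(\hth_n-\theta)$, assume that it is tight, and bootstrap from the points
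\begin{equation}\label{eq:two}
\hth_n\pm K\delta_n(\hth_n)V,
\end{equation}
where $V$ is an independent standard normal vector. The excess over $\alpha$ is at most $\limsup_n\PP(|W_n|>K|N|)$, which tends to zero as $K\to\infty$. Suppose, as in the classical theory, that $T_n$ has a continuous limit law which does not depend on $h$. Then both $p$-values equal $\hp_n+o_\PP(1)$ for each fixed $K$, so no power is lost against contiguous alternatives.

\section{The worst-case level}\label{sec:level}
We return to the ordinary bootstrap. An \emph{asymptotic level} is a weak$^*$ limit point $\beta$ of $(\beta_n)$ in $L^\infty(\Theta)$. Such limit points always exist, and $\beta=\lim\beta_n$ if this limit exists almost everywhere.

Fix a positive continuous probability density $\pi$ on $\Theta$, and let $\PP_\pi$ be the joint law of $(\theta,X)$. We call $\hth_n$ \emph{tight} if $W_n$ is tight under $\PP_\pi$. This follows from tightness under $\PP_{n,\theta}$ for almost every $\theta$. The \emph{posterior rank} of the estimator in direction $u$ is the statistic
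\[
Q_n(u)=\PP_\pi(u^\top W_n\ge0\mid X).
\]
We call $\hth_n$ \emph{regular} if, for almost every $\theta$, each $u\in\Q^d\setminus\{0\}$ and each $h$,
\[
(W_n-h,Q_n(u))\cd(W,Q_\theta(u))\quad\mbox{under }\PP_{n,\theta_{n,h}},
\]
where the limit law does not depend on $h$ and $W$ has a density. The \emph{depth} of $\hth_n$ is the infimum of the posterior probabilities of the closed half-spaces containing it.

For a random variable $Q$ in $[0,1]$, the Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
\Psi(Q;\alpha):=\sup\{\E\rho(Q):0\le\rho\le1,\ \E[\rho(Q)Q]\le\alpha\}=\inf_{\mu>0}\frac{\alpha+\E(\mu-Q)_+}{\mu}.
\end{equation}
For a regular estimator we put $\Lambda_\theta(\alpha)=\sup_u\Psi(Q_\theta(u);\alpha)$, with $u$ ranging over $\Q^d\setminus\{0\}$.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] If $\hth_n$ is regular and $(T_n)$ is stable, every asymptotic level satisfies $\beta(\theta)\le\Lambda_\theta(\alpha)$ almost everywhere.
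\item[(b)] If $\hth_n$ is regular and $\varepsilon>0$, there is a stable sequence $(T_n)$ with $\lim_n\beta_n(\theta)\ge\Lambda_\theta(\alpha)-\varepsilon$ outside a set of $\pi$-probability at most $\varepsilon$.
\item[(c)] If $\hth_n$ is tight and has depth at least $D>0$, and $(T_n)$ is stable, every asymptotic level satisfies $\beta(\theta)\le\alpha/D$ almost everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}
For each Borel set $B$ and all statistics $R_n$ with values in $[0,1]$, we have
\begin{equation}\label{eq:bayes}
\int_B\E_\theta\big[R_n\big(\1\{u^\top W_n\ge0\}-Q_n(u)\big)\big]\pi(\theta)\,{\rm d}\theta\to0.
\end{equation}
To see this, approximate $\1_B$ in $L^1(\pi)$ by a bounded continuous function $f$. Since $\hth_n-\theta\to0$ in $\PP_\pi$-probability, $f(\theta)$ may be replaced by $f(\hth_n)$. The resulting expectation vanishes by the definition of $Q_n(u)$.

For (a) and (c), pass to a subsequence along which $\beta_n\to\beta$ and $\PP_{n,\theta}(|W_n|>K)\to t_K(\theta)$ in the weak$^*$ sense, for each integer $K$. Tightness gives $t_K\downarrow0$ almost everywhere. Fix $K$ and $\gamma\in(\alpha,1)$. By Theorem \ref{thm:half}, almost every $\theta$ belongs to one of the countably many sets
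\[
B_u=\Big\{\theta:\limsup_n\PP_{n,\theta}(\hp_n\le\alpha,\ |W_n|\le K,\ u^\top W_n\ge0)\le\gamma\Big\}.
\]
With $R_n=\1\{\hp_n\le\alpha\}$ we have $\mu R_n\le R_nQ_n(u)+(\mu-Q_n(u))_+$. Hence (\ref{eq:bayes}) yields, for each Borel set $B\subset B_u$,
\begin{equation}\label{eq:basic}
\int_B(\mu\beta-\gamma-t_K)\,\pi\,{\rm d}\theta\le\limsup_n\int_B\E_\theta(\mu-Q_n(u))_+\,\pi\,{\rm d}\theta.
\end{equation}
In case (a), the integrand on the right converges to $\E(\mu-Q_\theta(u))_+\pi(\theta)$. Using all rational $\mu$ and (\ref{eq:NP}), we obtain, almost everywhere on $B_u$,
\[
\beta(\theta)\le\Psi(Q_\theta(u);\gamma+t_K(\theta))\le\frac{\gamma+t_K(\theta)}{\alpha}\,\Lambda_\theta(\alpha).
\]
In case (c), $Q_n(u)\ge D-\PP_\pi(\delta_n(\theta)\ne\delta_n(\hth_n)\mid X)$. The last term tends to zero in mean by (A1) and tightness. So (\ref{eq:basic}) with $\mu=D$ gives $D\beta\le\gamma+t_K$. In both cases, let $K\to\infty$ and $\gamma\downarrow\alpha$.

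For (b), fix a countable dense set of continuous functions $\rho:[0,1]\to[0,1]$. For almost every $\theta$, some pair $(u,\rho)$ satisfies
\begin{equation}\label{eq:good}
\E[\rho(Q_\theta(u))Q_\theta(u)]<\alpha,\qquad \E\rho(Q_\theta(u))>\Lambda_\theta(\alpha)-\varepsilon.
\end{equation}
The first such pair in a fixed enumeration is a measurable function of $\theta$. Outside a set of $\pi$-probability at most $\varepsilon$, it agrees with a function that is constant on the cubes of a sufficiently fine fixed grid. Let $(u,\rho)$ be the value of the latter function at $\hth_n$. With a new auxiliary uniform variable $U$, put
\[
E_n=\{U\le\rho(Q_n(u))\},\qquad T_n=\1_{E_n}\exp\big(u^\top\delta_n(\hth_n)^{-1}\hth_n\big).
\]
Let $\theta$ be an interior point of a cube at which the assumptions hold. With probability tending to one under each $\PP_{n,\theta_{n,h}}$, the pair used is that of $\theta$, and on $E_n$ the statistic $T_n$ is a nonrandom multiple of $\exp(u^\top W_n)$. The function
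\[
S(x)=\E\big[\rho(Q_\theta(u))\1\{u^\top W\ge x\}\big]
\]
is continuous. By regularity, $p_n(\theta_{n,h})=S(u^\top(W_n-h))+o_\PP(1)$ on $E_n$, while $p_n(\theta_{n,h})=1$ off $E_n$. Thus $(T_n)$ is stable.

By (A2), this expansion is uniform over bounded $h$. Taking $h=W_n$ gives $\hp_n=S(0)+o_\PP(1)$ on $E_n$. Now (\ref{eq:bayes}) with $R_n=\rho(Q_n(u))$ shows that $S(0)=\E[\rho(Q_\theta(u))Q_\theta(u)]$ for almost every $\theta$. Where (\ref{eq:good}) holds, we conclude that $\beta_n(\theta)\to\E\rho(Q_\theta(u))$.
\end{proof}

By (\ref{eq:bayes}), $\E Q_\theta(u)+\E Q_\theta(-u)=1$ almost everywhere. Taking $\rho$ constant in (\ref{eq:NP}) shows that $\Lambda_\theta(\alpha)\ge\min(1,2\alpha)$ for every regular estimator. The next result shows that a comparable bound can be achieved without any regularity.

\begin{corollary}\label{cor:depth}
Suppose that $\Theta$ is convex and that some tight estimator exists. Then there is an estimator of depth at least $1/(d+1)$. For each such estimator and each stable $(T_n)$, every asymptotic level is at most $(d+1)\alpha$ almost everywhere.
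\end{corollary}
\begin{proof}
By Rado's theorem \cite{R}, every probability measure on $\R^d$ has a point of depth at least $1/(d+1)$. These points form a compact convex set, from which we may select measurably. They lie in $\Theta$, since a point outside $\Theta$ belongs to a closed half-space that misses $\Theta$.

Let $\widetilde\theta_n$ be tight, and put $C_n=\{\vartheta:|\delta_n(\widetilde\theta_n)^{-1}(\vartheta-\widetilde\theta_n)|\le K\}$. By (A1), $\limsup_n\PP_\pi(\theta\notin C_n)\to0$ as $K\to\infty$. By Markov's inequality, the posterior mass outside $C_n$ is then below $1/(d+1)$ with probability close to one. On this event, separation shows that every point of depth at least $1/(d+1)$ lies in $C_n$. Hence the estimator is tight, and Theorem \ref{thm:main}(c) applies.
\end{proof}

The classical situation is described by the following condition, which covers the usual asymptotically linear estimators.
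\begin{itemize}
\item[(N)] The observations are i.i.d., and $\delta_n=n^{-1/2}$. At each $\theta$, the model is differentiable in quadratic mean with score $\dot\ell_\theta$ and invertible information $I_\theta$. With $\xi_n=n^{-1/2}I_\theta^{-1}\sum_i\dot\ell_\theta(X_i)$, we have $(\xi_n,W_n-\xi_n)\cd(\xi,Z)$ under $\PP_{n,\theta}$, where $\xi$ and $Z$ are independent centred normal vectors.
\end{itemize}
Writing $W=\xi+Z$, we define the efficiency by $e(\theta)=\min_{u\ne0}{\rm Var}(u^\top\xi)/{\rm Var}(u^\top W)$.

\begin{corollary}\label{cor:eff}
Assume (N) and the conditions of the Bernstein--von Mises theorem \cite[Theorem 10.1]{V}. Then $\hth_n$ is regular and $\Lambda_\theta(\alpha)=\Psi_{e(\theta)}(\alpha)$.
\end{corollary}
\begin{proof}
The cited theorem states that the total variation distance between the posterior law of the local parameter and ${\rm N}(\xi_n,I_\theta^{-1})$ tends to zero in probability. Therefore
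\[
Q_n(u)=\Phi\big(u^\top(W_n-\xi_n)/(u^\top I_\theta^{-1}u)^{1/2}\big)+o_\PP(1).
\]
Le Cam's third lemma gives regularity, with $Q_\theta(u)$ distributed as $\Phi(\sigma_uN)$ and $\sigma_u^2={\rm Var}(u^\top Z)/{\rm Var}(u^\top\xi)$. The optimal $\rho$ in (\ref{eq:NP}) selects the smallest values of $Q$, which leads to (\ref{eq:Psi}). Finally, $\int_0^b\Phi(\sigma\Phi^{-1}(v))\,{\rm d}v$ is nonincreasing in $\sigma$, as differentiation shows, and $\sup_u\sigma_u^2=1/e(\theta)-1$.
\end{proof}

\section{Statistics without a limit law}\label{sec:arb}
Without stability, the critical value may oscillate on the local scale, and the half-space structure is lost. Under (N) we can replace it by a Gaussian inequality for arbitrary orderings.

Let $\xi\sim{\rm N}(0,eI)$ and $Z\sim{\rm N}(0,(1-e)I)$ be independent in $\R^d$, and put $W=\xi+Z$. Let $H$ be independent of them and uniform on a torus $\mathbb T$, the quotient of $\R^d$ by a full-rank lattice. Consider measurable maps $R:\mathbb T\times\R^d\to[0,1]$ and $c:\mathbb T\to\R$ such that
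\begin{equation}\label{eq:con}
\E\big[R(h+W,Z)\1\{c(h+W)\ge c(h)\}\big]\le\alpha\quad\mbox{for every }h.
\end{equation}
Here $R$ plays the role of the rejection rule and $c$ that of the critical value. Denote by $\Psi_e^*(\alpha)$ the supremum of $\E R(H,Z)$ over all such $d,\mathbb T,R$ and $c$.

\begin{theorem}\label{thm:gauss}
If $e\le1/2$ or $e=1$, then $\Psi_e^*\le\Psi_e$. If $1/2<e<1$, then $\Psi_e^*\le\frac32\Psi_e$, and $\Psi_e^*(\alpha)\le(1+o(1))\Psi_e(\alpha)$ as $\alpha\to0$.
\end{theorem}
\begin{proof}
We use Borell's noise stability theorem \cite{Bo}, see also \cite{MN}, in the following form. Let $Y_1,Y_2$ be jointly normal standard vectors with cross-covariance $\kappa I$, $0\le\kappa<1$. If $f$ takes values in $[0,1]$ and $\E f(Y_1)=x$, then
\begin{equation}\label{eq:borell}
\E[f(Y_1)\mid Y_2]\le_{\rm cx}\Phi\Big(\frac{\Phi^{-1}(x)+\kappa N}{\sqrt{1-\kappa^2}}\Big),
\end{equation}
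where $\le_{\rm cx}$ is the convex order.

We may assume $\alpha<1/2$. Put $b=\Psi_e(\alpha)$ and $H'=H+W$, and note that $\E R(H',Z)=\E R(H,Z)$. We shall write $W=V+V'$ with independent ${\rm N}(0,I/2)$ summands and condition on the midpoint $M=H+V$. This resembles the parallel method of \cite{BC}. The point $M$ is independent of all the Gaussian vectors. Given $M$, the pairs $(H,-V)$ and $(H',V')$ are i.i.d.

\emph{The case $e\le1/2$.} Split $Z=Y+V'$ into independent parts with $Y\sim{\rm N}(0,(\frac12-e)I)$, and let $V=\xi+Y$. Put
\[
U=\PP(c(H)\le c(H')\mid M,V'),\qquad G=\PP(c(H)\le c(H')\mid M,V',Y).
\]
Since $H$ and $H'$ are conditionally i.i.d., $U$ is stochastically at least as large as a uniform variable. Apply (\ref{eq:borell}) given $(M,V')$, with $\kappa^2=1-2e$. As $(1+\kappa^2)/(1-\kappa^2)=\sigma^2$, we get
\[
\E(\mu-G)_+\le\E\Big(\mu-\Phi\Big(\frac{N'+\kappa N}{\sqrt{1-\kappa^2}}\Big)\Big)_+=\E(\mu-\Phi(\sigma N))_+.
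\]
The variable $R(H',Z)$ is a function of $(M,V',Y)$, so (\ref{eq:con}) gives $\E[R(H',Z)G]\le\alpha$. Hence $\mu\E R(H',Z)\le\alpha+\E(\mu-\Phi(\sigma N))_+$ for all $\mu>0$. By (\ref{eq:NP}), $\E R(H,Z)\le b$.

\emph{The case $e>1/2$.} Split $\xi=V+Y$ into independent parts, and let $V'=Y+Z$. Put $\bar R(h)=\E R(h,Z)$ and $r(h,v)=\E[R(h,Z)\mid V'=v]$, and write $\varrho=r(H,-V)$ and $\varrho'=r(H',V')$. Define
\[
r_x=\Phi\big(\sqrt{1+k^2}\,\Phi^{-1}(x)+kN\big),\qquad k^2=\frac{2(1-e)}{2e-1},
\]
and define $r_x'$ in the same way from $N'$. By (\ref{eq:borell}) with $\kappa^2=2(1-e)$, we have $\varrho\le_{\rm cx}r_{\bar R(h)}$ given $H=h$.

Set $m(x,\lambda)=\E\min(r_x,\lambda r_b')$. For $e<1$, let $z=\sqrt{1-e}\,\Phi^{-1}(b)$. Then $r_b$ has the law of $\PP(Z_1\le z\mid V_1')$, which decreases in $V_1'$. Consequently
\[
m(b,1)=2\,\PP(Z_1\le z,\ W_1\ge0)=2\alpha
\]
by (\ref{eq:Psi}). For $e=1$ we also have $m(b,1)=b=2\alpha$.

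Now weight (\ref{eq:con}) by a bounded function $\lambda\ge0$ on $\mathbb T$, and abbreviate $\lambda=\lambda(H)$, $\lambda'=\lambda(H')$. Symmetry and conditional independence give
\[
\alpha\E\lambda\ge\E\big[\lambda\varrho'\1\{c(H')\ge c(H)\}\big]\ge\frac12\E\min(\lambda\varrho',\lambda'\varrho)=\frac12\int_0^\infty\E F_v^2\,{\rm d}v,
\]
where $F_v=\E[\lambda\1\{\varrho>v\lambda\}\mid M]$. Let $g(v)=\PP(r_b>v)$, so that $\int_0^\infty g^2=2\alpha$. From $F_v^2/2\ge g(v)F_v-g(v)^2/2$ and the convex order we obtain
\[
\alpha\E\lambda\ge\E\min(\varrho,\lambda r_b')-\alpha\ge\E\,m(\bar R(H),\lambda)-\alpha.
\]
Optimising $\lambda(h)$ over increasing finite sets of rationals yields
\begin{equation}\label{eq:omega}
\E\,\omega(\bar R(H))\le\alpha,\qquad\mbox{where }\ \omega(x)=\sup_{\lambda\ge0}\big(m(x,\lambda)-\alpha\lambda\big).
\end{equation}
If $e=1$, the choice $\lambda=x/b$ gives $\omega(x)\ge x/2$, and the assertion follows.

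Let $1/2<e<1$. For $x<y$, (\ref{eq:borell}) implies $(x/y)r_y\le_{\rm cx}r_x$, and hence $m(y,\lambda y/x)\ge(y/x)m(x,\lambda)$. Thus $\omega(x)/x$ is nonnegative and nondecreasing. Since $\omega(b)\ge\alpha$, we have $\omega(x)\ge\alpha x/b$ for $x\ge b$. Next, with $A=\sqrt{1+k^2}\,\Phi^{-1}(x)$ and $\varphi=\Phi'$,
\[
\frac{\partial m(x,1)}{\partial x}=\frac{\E[g(\Phi(A+kN))\varphi(A+kN)]}{\E\varphi(A+kN)}=\E\,g\Big(\Phi\Big(\frac{A}{1+k^2}+\frac{kN}{\sqrt{1+k^2}}\Big)\Big).
\]
This decreases in $x$. So $m(\cdot,1)$ is concave, and $\omega(x)\ge\alpha(2x/b-1)$ for $x\le b$. Together with $\omega\ge0$, these bounds give $\omega(x)\ge\alpha(x/b-1/2)$ for all $x$. By (\ref{eq:omega}), $\E R(H,Z)\le3b/2$.

Finally, let $\alpha\to0$ and fix $x>0$. Put $A_b=\sqrt{1+k^2}\,\Phi^{-1}(b)\to-\infty$, $S=A_b+kN$ and $S'=A_b+kN'$. Then $r_{xb}=\Phi(S+\Delta)$, where $\Delta|A_b|\to(1+k^2)\log x$. Consider the law of $(N,N')$ tilted by $\Phi(\min(S,S'))/(2\alpha)$. It is obtained by conditioning on $N_0\le\min(S,S')$, which confines $(N_0,N,N')/|A_b|$ to a fixed convex polyhedron. By Laplace's method, this vector concentrates at the point of the polyhedron nearest to the origin. Computing that point gives $S/A_b\to2/(2+k^2)$ in tilted probability. Therefore
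\[
\frac{\Phi(S+\Delta)}{\Phi(S)}\to x^{2(1+k^2)/(2+k^2)}=x^{1/e}
\]
in tilted probability. Use $\lambda=x^{1/e}$ in the inequality
\[
\min\big(\Phi(S+\Delta),\lambda\Phi(S')\big)\ge\min\Big(\frac{\Phi(S+\Delta)}{\Phi(S)},\lambda\Big)\Phi(\min(S,S')).
\]
It follows that $\liminf\omega(xb)/\alpha\ge x^{1/e}$. We deduce that
\[
\omega(xb)/\alpha\ge1+(x-1)/e-o(1)\quad\mbox{uniformly in }0\le x\le1/b.
\]
Indeed, choose $x_0$ with $x_0^{1/e-1}>1/e$. On $[0,x_0]$, use the monotonicity of $\omega$ and the convexity of $x^{1/e}$. Beyond $x_0$, use the monotonicity of $\omega(x)/x$. Now (\ref{eq:omega}) gives $\E R(H,Z)\le(1+o(1))b$.
\end{proof}

\begin{theorem}\label{thm:arb}
Assume (N), and let $(T_n)$ be any sequence of statistics. Every asymptotic level satisfies $\beta(\theta)\le\Psi^*_{e(\theta)}(\alpha+)$ almost everywhere. In particular, $\beta(\theta)\le\Psi_{e(\theta)}(\alpha)$ for almost every $\theta$ with $e(\theta)\le1/2$ or $e(\theta)=1$. Moreover, at every $\theta$,
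\[
\sup_{(T_n)}\limsup_{n\to\infty}\beta_n(\theta)\le\alpha^{e(\theta)+o(1)}\quad\mbox{as }\alpha\to0.
\]
\end{theorem}
\begin{proof}
Fix $\theta$, put $e=e(\theta)$, and let $\xi,Z,W$ be as in (N). The bound $\Psi_e^*$ also applies to these vectors. Indeed, after a linear change of coordinates, ${\rm Cov}(W)=I$ and ${\rm Cov}(\xi)\ge eI$. Move an independent summand with covariance ${\rm Cov}(\xi)-eI$ from $\xi$ to $Z$, and replace $R(h,Z)$ by its conditional expectation given the new $Z$. This changes neither (\ref{eq:con}) nor $\E R(H,Z)$.

Let $\eta>0$, and let $[h]$ be the point nearest to $h$ in a cubic grid. By differentiability in quadratic mean, the mesh can be chosen so small that
\[
\limsup_n\sup_{|h|\le K}\|\PP_{n,\theta_{n,h}}-\PP_{n,\theta_{n,[h]}}\|<\eta\quad\mbox{for all }K,
\]
and that the laws of $h+\xi$ and $[h]+\xi$ are within distance $\eta$ for all $h$. For grid points $j$, put $A_{n,j}=\{p_n(\theta_{n,j})\le\alpha+\eta\}$. Up to an event of vanishing probability, rejection implies that $X\in A_{n,[W_n]}$.

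Every subsequence has a further subsequence with two properties. First, the inclusion relation between any two of the $A_{n,j}$ is eventually constant. Second, $((\1_{A_{n,j}})_j,\xi_n,W_n-\xi_n)$ converges in law under $\PP_{n,\theta}$ to some $((\chi_j)_j,\xi,Z)$. Choose a bounded function $c$ on the grid such that $c(j')\ge c(j)$ if and only if $A_{n,j'}\subset A_{n,j}$ eventually. Put
\[
\phi_j(s,z)=\E[\chi_j\mid\xi=s,Z=z],\qquad R(x,z)=\phi_{[x]}(x-z,z),\qquad c(x)=c([x]).
\]
The limiting likelihood ratios are functions of $\xi$. By Le Cam's third lemma, the limit under $\PP_{n,\theta_{n,h}}$ therefore has the same $\phi_j$, with $h+\xi$ in place of $\xi$. Along the subsequence,
\begin{equation}\label{eq:limit}
\limsup_n\beta_n(\theta_{n,h})\le\E R(h+W,Z).
\end{equation}
Also, $c(j')\ge c(j)$ implies $\phi_{j'}\le\phi_j$ almost surely under each of these limit laws. So the left-hand side of (\ref{eq:con}) is at most $\E\phi_{[h]}(h+\xi,Z)\le\alpha+2\eta$ for every $h\in\R^d$.

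Embed $C=[-L,L]^d$ in a torus of side $2L+\ell$. Outside $C$, set $R=0$ and give $c$ a value exceeding all its others. Then (\ref{eq:con}) holds on the torus at level $\alpha'=\alpha+2\eta+\PP(|W|\ge\ell)$, and so
\begin{equation}\label{eq:cube}
\int_C\E R(x,Z)\,{\rm d}x\le(2L+\ell)^d\,\Psi_e^*(\alpha').
\end{equation}
If $H$ is uniform on $C$, then $\PP(H+W\notin C)\to0$ as $L\to\infty$. Take $\ell=\sqrt L$ and combine (\ref{eq:limit}), (\ref{eq:cube}) and Fatou's lemma. Since $\eta$ and the initial subsequence were arbitrary,
\[
\limsup_{L\to\infty}\limsup_{n\to\infty}\frac1{|C|}\int_C\beta_n(\theta+h/\sqrt n)\,{\rm d}h\le\Psi^*_{e(\theta)}(\alpha+).
\]
Extend $\beta_n$ by zero outside $\Theta$. Translation is continuous in $L^1$, so for fixed $L$ these local averages have the same weak$^*$ limit points as $\beta_n$. A second use of Fatou's lemma proves the first assertion, and Theorem \ref{thm:gauss} gives the second.

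For the last assertion, take $\eta=\alpha/2$, and choose $L=\ell=O(\sqrt{\log(1/\alpha)})$ with $\PP(|W|\ge\ell)\le\alpha$. The density of $\xi$ is bounded. Hence (\ref{eq:limit}) at $h=0$ and (\ref{eq:cube}) give
\[
\limsup_n\beta_n(\theta)\le\alpha+O\big(\log^{d/2}(1/\alpha)\big)\Psi_e^*(3\alpha)\le\alpha^{e+o(1)},
\]
with constants that do not depend on $(T_n)$.
\end{proof}

\section{Examples: the beta families}\label{sec:beta}
Consider first the beta laws on $[0,1]$ with shapes $a_1,a_2$. This is a regular exponential family, and Corollary \ref{cor:eff} applies to both estimators used in \cite{EL}. For maximum likelihood, $e=1$. By Theorem \ref{thm:arb}, the asymptotic level is then at most $2\alpha$ almost everywhere for every statistic, including those with a data-driven tuning parameter.

For the moment estimator, $e$ is the smaller squared canonical correlation between $(X_1,X_1^2)$ and $(\log X_1,\log(1-X_1))$. If $a_1=a_2=a$, both spans split into even and odd parts under $x\mapsto1-x$. One canonical correlation is therefore that of $Y=4X_1(1-X_1)$ and $\log Y$. Since $Y$ has the beta law with shapes $a$ and $1/2$,
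\[
e(a,a)\le\frac{a+3/2}{2a(a+1/2)^2\big(\psi_1(a)-\psi_1(a+1/2)\big)},
\]
where $\psi_1$ is the trigamma function. At $a=1/2$ the right-hand side equals $6/\pi^2$. Near this point, a nominal $10\%$ test can have asymptotic level above $40\%$. As $a\to0$, the efficiency tends to zero, and the worst-case level tends to $1/2+\alpha$ for each $\alpha\le1/2$. These figures concern the worst statistic, not the particular statistic of \cite{EL}.

Now let the support $[l_1,l_2]$ be unknown, so that $\theta=(a_1,a_2,l_1,l_2)$. Put $k_n=\lfloor(\log_2n)/4\rfloor$, let $a_{i,n}$ be $a_i$ rounded up to a multiple of $2^{-k_n}$, and define
\[
\delta_n(\theta)={\rm diag}\big(n^{-1/2},n^{-1/2},n^{-1/\min(a_{1,n},2)},n^{-1/\min(a_{2,n},2)}\big).
\]
Let $\widetilde\theta_n$ be the estimator based on the first four moments, modified as follows. If an estimated shape is below $2$, the corresponding endpoint is estimated by the sample minimum or maximum instead. If this does not give a point of $\Theta$, a fixed point is used.

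\begin{corollary}
For the four parameter beta family, the following statements hold for almost every $\theta$.
\begin{enumerate}
\item[(a)] If $a_1<2$, there is a stable statistic for which the bootstrap from $\widetilde\theta_n$ has asymptotic level $1$.
\item[(b)] The bootstrap from a point of posterior depth at least $1/5$ has asymptotic level at most $5\alpha$ for each stable statistic.
\item[(c)] The bootstrap from the two points (\ref{eq:two}), centred at $\widetilde\theta_n$, has asymptotic level at most $\alpha+\varepsilon_K(\theta)$ for each stable statistic. Here $\varepsilon_K(\theta)$ does not depend on the statistic and tends to zero as $K\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, almost every $a_i$ is at distance at least $2^{-k}k^{-2}$ from $2^{-k}\mathbb Z$ for all large $k$. This gives (A1). Since $2^{-k_n}\log n\to0$, the rounding changes the rates only by factors tending to one.

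We may exclude the null set where a shape equals $2$. Changing a shape by $t$ gives a squared Hellinger distance $O(t^2)$. Suppose that $l_i$ is changed by $t$. The points within $2|t|$ of the endpoint contribute $O(|t|^{a_i})$. Differentiating the square root of the density shows that the remaining points contribute $O(t^2+t^2\int_{|t|}^1x^{a_i-3}\,{\rm d}x)$. The total is $O(|t|^{\min(a_i,2)})$, locally uniformly in $\theta$. A change of $O(n^{-1/2})$ in a shape affects the rates by factors tending to one. Changing one coordinate at a time now proves (A2).

The four parameters are smooth functions of the first four moments, see Chapter 25 of \cite{JKB}. So the moment estimator has error $O_\PP(n^{-1/2})$. The sample extremes have errors $O_\PP(n^{-1/a_i})$. Thus $\widetilde\theta_n$ is tight at almost every $\theta$, and Corollaries \ref{cor:depth} and \ref{cor:fix} give (b) and (c).

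For (a), take $T_n=-\min_jX_j$. It is stable, since $n^{1/a_1}(\min_jX_j-l_1)$ has a shifted Weibull limit under each $\PP_{n,\theta_{n,h}}$. With probability tending to one, the fitted support starts at $\min_jX_j$, and then $\hp_n=0$.
\end{proof}

\section{Comments and Outlook}\label{sec:out}
We have worked with the ideal bootstrap. With $J$ bootstrap samples, one rejects if fewer than $k=\lfloor\alpha(J+1)\rfloor$ of them give a value of at least $T_n$. For $k\ge1$, this event has the same probability as $\{\hp_n\le U_{(k)}\}$, where $U_{(k)}$ is an independent uniform order statistic with mean $k/(J+1)\le\alpha$. The bounds $\Psi_e(\alpha)$ and $\alpha/D$ are concave in $\alpha$. By Fatou's lemma and Jensen's inequality, they remain valid for every fixed $J$.

The exceptional null sets may depend on the statistic, and they cannot be removed. For the ${\rm N}(\theta,1)$ family and $T_n=-|\overline X_n|$, the asymptotic level of the two-point test at $\theta=0$ tends to one as $K\to\infty$. Our results therefore give no uniform control over $\Theta$. Only the last assertion of Theorem \ref{thm:arb} applies at every parameter.

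Stability cannot be omitted from Theorem \ref{thm:main} either. Let $X=\theta+Y/n$, where $Y$ is uniform on $\{y:||y|-1|\le\eta\}$ for some small $\eta>0$. The posterior ranks of $\hth_n=X$ tend to $1/2$, so $\Lambda_\theta(\alpha)=\min(1,2\alpha)$. But for $T_n=\1\{nX\bmod2\in[0,1-\eta)\}$ we have $\hp_n=0$ whenever $T_n=1$. The asymptotic level is thus $(1-\eta)/2$ for every $\alpha<1$.

One case remains unsettled. For unstable statistics and $1/2<e<1$, we obtain the bound $\Psi_e(\alpha)$ only up to a factor that is at most $3/2$ and tends to one as $\alpha\to0$. We conjecture that $\Psi_e^*=\Psi_e$ for every efficiency.

\end{document}
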